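# A short proof of asymptotic normality for multivariate kernel gradient and curvature estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for significant features of a multivariate density rest on normal limits for kernel derivative estimators. This paper gives a short proof of the main limit theorem of Duong et al. (2008), after a necessary correction to its centring. The theorem as printed centres the kernel gradient estimator at the true gradient, and in that form it is false. Under the original assumptions we prove that it holds when the estimator is centred at its mean. We also prove that the printed conclusion holds at every point if and only if the bandwidth matrix satisfies $n|\mathbf H|^{1/2}(\operatorname{tr}\mathbf H)^3\to0$. A single application of dominated convergence to a characteristic function yields both normality and the limiting covariance. No variance expansion or central limit theorem is needed. The same argument covers the curvature estimator.

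## 1. Introduction

The modes and slopes of a density are described by its first two derivatives, so inference about them requires the sampling distribution of derivative estimators. Chaudhuri and Marron (1999, 2000) developed such inference for univariate data, and Godtliebsen et al. (2002) for bivariate data. Duong et al. (2008) allowed any dimension and any bandwidth matrix. Their main result, Theorem 1, asserts that the kernel gradient estimator is asymptotically normal about the true gradient. Their Theorem 3 is its analogue for curvature.

The usual way to prove such results goes back to Parzen (1962) and, for multivariate densities, Cacoullos (1966). One finds the mean and variance of the estimator and then checks the hypotheses of a central limit theorem for triangular arrays. Chacón et al. (2011) analysed bias and variance for derivatives of all orders with general bandwidth matrices. Strähl et al. (2020) obtained normal limits for gradient and Hessian estimators with a scalar bandwidth. Duong et al. (2008) combined three lemmas on means and variances with a univariate limit theorem of Chaudhuri and Marron (2000).

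In this paper we replace the variance calculation and the central limit theorem by the limit of one integral. The device behind this is classical. Expanding a characteristic function to second order is the textbook proof of the central limit theorem (Billingsley, 1995, Section 27), and an integral of the same form gives the normal limit of dense shot noise (Rice, 1944; see also Papoulis, 1971). We observe that, in the coordinates of the kernel, all summands come from one fixed square integrable function. Its square dominates the expansion, whatever the dimension or the shape of the bandwidth matrix.

The theorem cannot be proved exactly as printed, because its assumptions permit a bias as large as the standard deviation, or larger. We give a counterexample. We then prove the mean-centred statement with no added assumption, and determine exactly when the printed centring is valid. Removing bias by undersmoothing is a familiar idea; see Hall (1992). Here we show that, for each admissible density, undersmoothing is also necessary for the printed conclusion to hold at all points.

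Section 2 states the results, first for the gradient and then for the curvature. Section 3 compares the argument with earlier ones, and Section 4 concludes. All proofs are in the Appendix.

## 2. Limit distributions of kernel derivative estimators

Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent with density $f$ on $\mathbb R^d$. For a kernel $K$ and a non-random, symmetric, positive definite matrix $\mathbf H=\mathbf H_n$ with determinant $|\mathbf H|$, put

$$
\hat f(\boldsymbol x)=n^{-1}\sum_{j=1}^nK_{\mathbf H}(\boldsymbol x-\boldsymbol X_j),\qquad K_{\mathbf H}(\boldsymbol x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}\boldsymbol x).
$$

The gradient $\nabla f$ and the Hessian $\nabla^{(2)}f$ are estimated by $\nabla\hat f$ and $\nabla^{(2)}\hat f$. For a vector-valued function $\boldsymbol g$ we write $\mathbf R(\boldsymbol g)=\int\boldsymbol g\boldsymbol g^{\mathrm T}$. Unmarked integrals are over $\mathbb R^d$, and $\Rightarrow$ denotes convergence in distribution as $n\to\infty$. Normal distributions may be degenerate.

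### 2.1. The kernel gradient estimator

We work under four conditions.

- **(G1)** $\mathbf H\to\mathbf 0$ and $n|\mathbf H|^{1/2}\to\infty$.
- **(G2)** $f$ is three times continuously differentiable, with bounded third-order derivatives.
- **(G3)** $K$ is a differentiable probability density with $K(-\boldsymbol u)=K(\boldsymbol u)$ and bounded gradient, and $\int K(\boldsymbol u)\boldsymbol u\boldsymbol u^{\mathrm T}\,\mathrm d\boldsymbol u=\mu_2(K)\mathbf I$ with $\mu_2(K)<\infty$.
- **(G4)** $\nabla K$ is square integrable.

These are implied by conditions (A1)–(A4) of Duong et al. (2008). Their (A1) asks that $\mathbf H\to\mathbf 0$ and $n^{-1}|\mathbf H|^{-1/2}\mathbf H^{-1}\to\mathbf 0$, and multiplying the two limits gives (G1). Conditions (G2)–(G4) are their (A2)–(A4) with the unused requirements omitted.

Define the normalized error, its mean, and a measure of the amount of smoothing by

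$$
\boldsymbol Z_n^{(1)}(\boldsymbol x)=n^{1/2}|\mathbf H|^{1/4}\mathbf H^{1/2}\big[\nabla\hat f(\boldsymbol x)-\nabla f(\boldsymbol x)\big],
$$

$$
\boldsymbol b_n^{(1)}(\boldsymbol x)=\mathbb E\boldsymbol Z_n^{(1)}(\boldsymbol x),\qquad \rho_n^{(1)}=n^{1/2}|\mathbf H|^{1/4}(\operatorname{tr}\mathbf H)^{3/2}.
$$

Let $\boldsymbol\Sigma^{(1)}(\boldsymbol x)=\mathbf R(\nabla K)f(\boldsymbol x)$. The conclusion printed by Duong et al. (2008) is

$$
\boldsymbol Z_n^{(1)}(\boldsymbol x)\Rightarrow\mathcal N\big(\mathbf 0,\boldsymbol\Sigma^{(1)}(\boldsymbol x)\big).\tag{1}
$$

Their conditions do not imply (1). Take $d=1$, let $f=K=\phi$ be the standard normal density, and let $\mathbf H=h^2$ with $h=n^{-1/7}$. This choice satisfies (A1)–(A4). Since $\mathbb E\hat f$ is the $\mathcal N(0,1+h^2)$ density,

$$
\mathbb E\hat f'(1)-f'(1)=\tfrac12h^2\phi'''(1)+O(h^4)=h^2\phi(1)+O(h^4).
$$

The normalizing factor is $(nh^3)^{1/2}=h^{-2}$, so $b_n^{(1)}(1)\to\phi(1)$. By the next theorem, the limit law of $Z_n^{(1)}(1)$ has mean $\phi(1)\ne0$.

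**Theorem 1.** *Under* (G1)–(G4)*, for every $\boldsymbol x\in\mathbb R^d$,*

$$
\boldsymbol Z_n^{(1)}(\boldsymbol x)-\boldsymbol b_n^{(1)}(\boldsymbol x)\Rightarrow\mathcal N\big(\mathbf 0,\boldsymbol\Sigma^{(1)}(\boldsymbol x)\big)\qquad\text{and}\qquad\|\boldsymbol b_n^{(1)}(\boldsymbol x)\|\le C\rho_n^{(1)},
$$

*where $C$ depends only on $f$ and $K$. In particular,* (1) *holds if $\rho_n^{(1)}\to0$. For the normal kernel, whether or not $\mathbf H$ is diagonal, $\boldsymbol\Sigma^{(1)}(\boldsymbol x)=\frac12(4\pi)^{-d/2}f(\boldsymbol x)\mathbf I$.*

The correction loses no case in which (1) is true, as the following converse shows.

**Theorem 2.** *Under* (G1)–(G4)*, the limit* (1) *holds at a given $\boldsymbol x$ if and only if $\boldsymbol b_n^{(1)}(\boldsymbol x)\to\mathbf 0$. It holds at every $\boldsymbol x$ if and only if $\rho_n^{(1)}\to0$.*

For example, let $\mathbf H=n^{-2/(d+6)}\mathbf G$ with $\mathbf G$ fixed and positive definite. This is the optimal order found by Duong et al. (2008). Then $\rho_n^{(1)}$ is a positive constant, so for every $f$ and $K$ satisfying (G2)–(G4) there is a point at which (1) fails.

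### 2.2. The kernel curvature estimator

For second derivatives we use the following conditions, which are implied in the same way by (B1)–(B4) of Duong et al. (2008).

- **(C1)** $\mathbf H$ satisfies (G1).
- **(C2)** $f$ is four times continuously differentiable, with bounded fourth-order derivatives.
- **(C3)** $K$ is a twice differentiable probability density with bounded Hessian, and has the symmetry and second moments described in (G3).
- **(C4)** $\nabla^{(2)}K$ is square integrable.

The operator $\operatorname{vec}$ lists all entries of a matrix, and $\operatorname{vech}$ lists one triangular half of a symmetric matrix. The duplication matrix $\mathbf D_d$ satisfies $\mathbf D_d\operatorname{vech}\mathbf M=\operatorname{vec}\mathbf M$ for symmetric $\mathbf M$, and $\mathbf D_d^+=(\mathbf D_d^{\mathrm T}\mathbf D_d)^{-1}\mathbf D_d^{\mathrm T}$. Put

$$
\boldsymbol Z_n^{(2)}(\boldsymbol x)=n^{1/2}|\mathbf H|^{1/4}\operatorname{vech}\Big[\mathbf H^{1/2}\big\{\nabla^{(2)}\hat f(\boldsymbol x)-\nabla^{(2)}f(\boldsymbol x)\big\}\mathbf H^{1/2}\Big],
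$$

$$
\boldsymbol b_n^{(2)}(\boldsymbol x)=\mathbb E\boldsymbol Z_n^{(2)}(\boldsymbol x),\qquad \rho_n^{(2)}=n^{1/2}|\mathbf H|^{1/4}(\operatorname{tr}\mathbf H)^{2},
$$

and $\boldsymbol\Sigma^{(2)}(\boldsymbol x)=\mathbf R(\operatorname{vech}\nabla^{(2)}K)f(\boldsymbol x)$. The printed conclusion is now

$$
\boldsymbol Z_n^{(2)}(\boldsymbol x)\Rightarrow\mathcal N\big(\mathbf 0,\boldsymbol\Sigma^{(2)}(\boldsymbol x)\big).\tag{2}
$$

**Theorem 3.** *Under* (C1)–(C4)*, for every $\boldsymbol x\in\mathbb R^d$,*

$$
\boldsymbol Z_n^{(2)}(\boldsymbol x)-\boldsymbol b_n^{(2)}(\boldsymbol x)\Rightarrow\mathcal N\big(\mathbf 0,\boldsymbol\Sigma^{(2)}(\boldsymbol x)\big)\qquad\text{and}\qquad\|\boldsymbol b_n^{(2)}(\boldsymbol x)\|\le C\rho_n^{(2)},
$$

*where $C$ depends only on $f$ and $K$. For the normal kernel,*

$$
\begin{aligned}
&\mathbf R\big(\operatorname{vech}(\mathbf H^{-1/2}\nabla^{(2)}K\,\mathbf H^{-1/2})\big)\\
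&\quad=\tfrac14(4\pi)^{-d/2}\Big[2\mathbf D_d^+(\mathbf H^{-1}\otimes\mathbf H^{-1})(\mathbf D_d^+)^{\mathrm T}+(\operatorname{vech}\mathbf H^{-1})(\operatorname{vech}\mathbf H^{-1})^{\mathrm T}\Big].
\end{aligned}\tag{3}
$$

Multiplying (3) by $n^{-1}|\mathbf H|^{-1/2}f(\boldsymbol x)$ gives the normal-kernel formula in Theorem 3 of Duong et al. (2008), with a missing factor $n^{-1}$ restored.

**Theorem 4.** *Under* (C1)–(C4)*, the limit* (2) *holds at a given $\boldsymbol x$ if and only if $\boldsymbol b_n^{(2)}(\boldsymbol x)\to\mathbf 0$. It holds at every $\boldsymbol x$ if and only if $\rho_n^{(2)}\to0$.*

## 3. Comparison with earlier proofs

The most economical earlier route known to us is the Parzen argument with bounded summands. It computes the mean, finds the limiting variance by dominated convergence, and notes that uniformly small summands satisfy Lindeberg's condition. It then quotes the Lindeberg–Feller theorem and the Cramér–Wold device.

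Under the present assumptions, that route and ours share two preliminaries: the boundedness of $f$ and the formula for the mean. From there our proof saves the following work.

1. **There is no separate variance calculation.** We apply dominated convergence to $e^{\mathrm iy}-1-\mathrm iy$ in place of $y^2$. This takes the same effort, and it identifies the whole limit law.
2. **No central limit theorem is quoted.** There is no Lindeberg or Lyapunov condition to check. Nor do we reproduce the proof of the Lindeberg–Feller theorem, since a fixed dominating function makes its truncation step unnecessary. The only limit theorem taken from probability is Lévy's continuity theorem, on which the usual proofs of both the Lindeberg–Feller theorem and the Cramér–Wold device already depend.
3. **There are no special cases.** Points with $f(\boldsymbol x)=0$ need no separate treatment, and the eigenvalues of $\mathbf H$ may vanish at unrelated rates.

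Compared with that route, the main gain is a self-contained proof of about the same length as one that quotes the Lindeberg–Feller theorem. Compared with Duong et al. (2008), we also dispense with the Kronecker-product expansion of the bias and with the theorem of Chaudhuri and Marron (2000). They apply that theorem one coordinate at a time, which does not by itself give joint normality.

## 4. Conclusion

Under the assumptions of Duong et al. (2008), the mean-centred gradient and curvature estimators have the normal limits found by those authors, and both limits follow from one integral. Centring at the true derivative of order $r\in\{1,2\}$ is valid at all points exactly when $n|\mathbf H|^{1/2}(\operatorname{tr}\mathbf H)^{r+2}\to0$. For other admissible bandwidths the limits still describe estimation of the derivatives of the smoothed density $K_{\mathbf H}*f$, which is the target adopted by Chaudhuri and Marron (1999).

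## Appendix. Proofs

Throughout, let

$$
\mathbf A=\mathbf H^{1/2},\qquad m=n|\mathbf H|^{1/2},\qquad h=(\operatorname{tr}\mathbf H)^{1/2}.
$$

Then $\|\mathbf A\boldsymbol u\|\le h\|\boldsymbol u\|$ and $\rho_n^{(r)}=m^{1/2}h^{r+2}$. By (G1), $h\to0$, $m\to\infty$ and $m/n\to0$. Constants $C$ may change between occurrences and do not depend on $n$ or $\boldsymbol x$.

We use Lévy's continuity theorem in the following form (Billingsley, 1995, Section 29): random vectors satisfy $\boldsymbol V_n\Rightarrow\boldsymbol V$ if and only if $\mathbb Ee^{\mathrm i\boldsymbol t^{\mathrm T}\boldsymbol V_n}\to\mathbb Ee^{\mathrm i\boldsymbol t^{\mathrm T}\boldsymbol V}$ for every $\boldsymbol t$.

### A.1. The kernel gradient estimator

Condition (G2) bounds only the third derivatives of $f$. The next lemma bounds the lower ones. It is a standard fact, and Strähl et al. (2020, Theorem A.8) give a related result on decay at infinity.

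**Lemma 1.** *If $\psi$ is integrable on $\mathbb R^d$ and $k$ times differentiable with bounded derivatives of order $k$, then $\psi$ and its derivatives of lower order are bounded.*

**Proof.** Let $p_{\boldsymbol y}$ be the Taylor polynomial of degree $k-1$ of $\boldsymbol u\mapsto\psi(\boldsymbol y+\boldsymbol u)$ at $\mathbf 0$. On the unit ball the remainder is bounded uniformly in $\boldsymbol y$, so $\int_{\|\boldsymbol u\|\le1}|p_{\boldsymbol y}|\le\int|\psi|+C$. All norms on the polynomials of degree below $k$ are equivalent. Hence the coefficients of $p_{\boldsymbol y}$ are bounded uniformly in $\boldsymbol y$. □

**Proof of Theorem 1.** *The mean.* By Lemma 1, $f$ and $\nabla f$ are bounded. Since $\nabla K$ is also bounded and $K$ and $f$ are integrable, $K_{\mathbf H}*f$ can be differentiated under the integral sign on either factor. Thus

$$
\mathbb E\nabla\hat f(\boldsymbol x)=(\nabla K_{\mathbf H}*f)(\boldsymbol x)=\int K(\boldsymbol u)\nabla f(\boldsymbol x-\mathbf A\boldsymbol u)\,\mathrm d\boldsymbol u.\tag{4}
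$$

Expand $\nabla f$ about $\boldsymbol x$. The linear term integrates to zero by symmetry, and the remainder has norm at most $Ch^2\|\boldsymbol u\|^2$. So (4) is within $Ch^2$ of $\nabla f(\boldsymbol x)$, which gives $\|\boldsymbol b_n^{(1)}(\boldsymbol x)\|\le Cm^{1/2}h^3=C\rho_n^{(1)}$.

*The limit law.* Fix a vector $\boldsymbol t$ and put

$$
g=\boldsymbol t^{\mathrm T}\nabla K,\qquad \boldsymbol U_j=\mathbf A^{-1}(\boldsymbol x-\boldsymbol X_j),\qquad Y_j=g(\boldsymbol U_j)/\sqrt m,\qquad a=\mathbb EY_1.
$$

By the chain rule, $\sum_jY_j=\sqrt m\,\boldsymbol t^{\mathrm T}\mathbf A\nabla\hat f(\boldsymbol x)$. Taking expectations and using (4), we find $na=O(\sqrt m)$, so $a^2=o(1/n)$.

The density of $\boldsymbol U_1$ is $(m/n)f(\boldsymbol x-\mathbf A\boldsymbol u)$. With $\sigma^2=f(\boldsymbol x)\int g^2$, it follows that

$$
n\,\mathbb E\big[e^{\mathrm iY_1}-1-\mathrm iY_1\big]=\int m\Big[e^{\mathrm ig(\boldsymbol u)/\sqrt m}-1-\frac{\mathrm ig(\boldsymbol u)}{\sqrt m}\Big]f(\boldsymbol x-\mathbf A\boldsymbol u)\,\mathrm d\boldsymbol u\;\longrightarrow\;-\frac{\sigma^2}2.\tag{5}
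$$

Indeed, the integrand tends pointwise to $-\frac12g(\boldsymbol u)^2f(\boldsymbol x)$. Because $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ for real $y$, it is dominated by the integrable function $\frac12g^2\sup f$.

Since $e^{-\mathrm ia}(1+\mathrm ia)=1+O(a^2)=1+o(1/n)$, independence and (5) give

$$
\mathbb Ee^{\mathrm i\sum_j(Y_j-a)}=\Big[e^{-\mathrm ia}\Big(1+\mathrm ia-\frac{\sigma^2+o(1)}{2n}\Big)\Big]^n=\Big[1-\frac{\sigma^2+o(1)}{2n}\Big]^n\longrightarrow e^{-\sigma^2/2}.\tag{6}
$$

Here $\sum_j(Y_j-a)=\boldsymbol t^{\mathrm T}\{\boldsymbol Z_n^{(1)}(\boldsymbol x)-\boldsymbol b_n^{(1)}(\boldsymbol x)\}$ and $\sigma^2=\boldsymbol t^{\mathrm T}\boldsymbol\Sigma^{(1)}(\boldsymbol x)\boldsymbol t$, so the continuity theorem yields the normal limit. If $\boldsymbol b_n^{(1)}(\boldsymbol x)\to\mathbf 0$, and in particular if $\rho_n^{(1)}\to0$, then (1) follows.

*The normal kernel.* In this case $\nabla K(\boldsymbol u)=-\boldsymbol uK(\boldsymbol u)$, and $K^2$ is $(4\pi)^{-d/2}$ times the $\mathcal N(\mathbf 0,\frac12\mathbf I)$ density. Hence $\mathbf R(\nabla K)=\frac12(4\pi)^{-d/2}\mathbf I$. □

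### A.2. The kernel curvature estimator

**Proof of Theorem 3.** By Lemma 1, $f$, $K$ and their derivatives up to order two are bounded. We may therefore differentiate $K_{\mathbf H}*f$ twice on either factor, and (4) holds with $\nabla^{(2)}$ in place of $\nabla$. The same Taylor expansion, now using (C2), shows that $\mathbb E\nabla^{(2)}\hat f(\boldsymbol x)$ is within $Ch^2$ of $\nabla^{(2)}f(\boldsymbol x)$. Hence $\|\boldsymbol b_n^{(2)}(\boldsymbol x)\|\le Cm^{1/2}h^4=C\rho_n^{(2)}$.

Define $Y_j$, $a$ and $\sigma^2$ as before, with $g=\boldsymbol t^{\mathrm T}\operatorname{vech}\nabla^{(2)}K$. This function is square integrable by (C4). The chain rule gives

$$
\sum_jY_j=\sqrt m\,\boldsymbol t^{\mathrm T}\operatorname{vech}\big[\mathbf A\nabla^{(2)}\hat f(\boldsymbol x)\mathbf A\big],
$$

so again $na=O(\sqrt m)$. Equations (5) and (6) apply unchanged, with $\sigma^2=\boldsymbol t^{\mathrm T}\boldsymbol\Sigma^{(2)}(\boldsymbol x)\boldsymbol t$, and prove the normal limit.

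For the normal kernel and a symmetric matrix $\mathbf T$, we have $\operatorname{tr}\{\mathbf T\nabla^{(2)}K(\boldsymbol u)\}=(\boldsymbol u^{\mathrm T}\mathbf T\boldsymbol u-\operatorname{tr}\mathbf T)K(\boldsymbol u)$. Under $\mathcal N(\mathbf 0,\frac12\mathbf I)$, the factor in parentheses has mean $-\frac12\operatorname{tr}\mathbf T$ and variance $\frac12\operatorname{tr}(\mathbf T^2)$. Therefore

$$
\int\big\{\operatorname{tr}(\mathbf T\nabla^{(2)}K)\big\}^2=\tfrac14(4\pi)^{-d/2}\big[2\operatorname{tr}(\mathbf T^2)+(\operatorname{tr}\mathbf T)^2\big].\tag{7}
$$

Given $\boldsymbol t$, define the symmetric matrix $\mathbf S$ by $\operatorname{vec}\mathbf S=(\mathbf D_d^+)^{\mathrm T}\boldsymbol t$. Then $\operatorname{tr}(\mathbf S\mathbf M)=\boldsymbol t^{\mathrm T}\operatorname{vech}\mathbf M$ for symmetric $\mathbf M$. For $\mathbf T=\mathbf A^{-1}\mathbf S\mathbf A^{-1}$ we obtain

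$$
\operatorname{tr}\mathbf T=\boldsymbol t^{\mathrm T}\operatorname{vech}\mathbf H^{-1},\qquad\operatorname{tr}(\mathbf T^2)=(\operatorname{vec}\mathbf S)^{\mathrm T}(\mathbf H^{-1}\otimes\mathbf H^{-1})\operatorname{vec}\mathbf S.
$$

With this choice, (7) says that the two symmetric matrices in (3) have the same quadratic form. □

### A.3. Necessity of the correction

This part is not used in the proofs of Theorems 1 and 3.

**Proof of Theorems 2 and 4.** Let $r=1$ or $r=2$ respectively, and drop the superscript $(r)$. Both sufficiency claims follow from Theorems 1 and 3.

Suppose that $\boldsymbol Z_n(\boldsymbol x)\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Sigma(\boldsymbol x))$. The characteristic functions of $\boldsymbol Z_n(\boldsymbol x)$ and $\boldsymbol Z_n(\boldsymbol x)-\boldsymbol b_n(\boldsymbol x)$ then have the same non-vanishing limit. Their ratio $e^{\mathrm i\boldsymbol t^{\mathrm T}\boldsymbol b_n(\boldsymbol x)}$ tends to $1$ for every $\boldsymbol t$. The continuity theorem, applied to constant vectors, gives $\boldsymbol b_n(\boldsymbol x)\to\mathbf 0$.

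Now suppose that this holds for every $\boldsymbol x$, but that $\rho_n\not\to0$. The matrices $\mathbf B_n=\mathbf A/h$ satisfy $\operatorname{tr}(\mathbf B_n^2)=1$. We can thus pass to a subsequence along which $\rho_n$ is bounded away from zero and $\mathbf B_n\to\mathbf B\ne\mathbf 0$.

Put $P(\boldsymbol v)=\boldsymbol v$ if $r=1$, and $P(\boldsymbol v)=\operatorname{vech}(\boldsymbol v\boldsymbol v^{\mathrm T})$ if $r=2$. Let $\boldsymbol F_n=P(\mathbf B_n\nabla)f$. Formula (4), or its second-order version, and the symmetry of $K$ give

$$
\frac{\boldsymbol b_n(\boldsymbol x)}{\rho_n}=\int K(\boldsymbol u)\,\frac{\boldsymbol F_n(\boldsymbol x+h\mathbf B_n\boldsymbol u)-2\boldsymbol F_n(\boldsymbol x)+\boldsymbol F_n(\boldsymbol x-h\mathbf B_n\boldsymbol u)}{2h^2}\,\mathrm d\boldsymbol u.
$$

The derivatives of $f$ of order $r+2$ are bounded and continuous. So the quotient in the integral has norm at most $C\|\boldsymbol u\|^2$ and tends to $\frac12(\boldsymbol u^{\mathrm T}\mathbf B\nabla)^2P(\mathbf B\nabla)f(\boldsymbol x)$. The left side tends to zero, and dominated convergence yields

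$$
\mu_2(K)\,(\nabla^{\mathrm T}\mathbf B^2\nabla)P(\mathbf B\nabla)f(\boldsymbol x)=\mathbf 0\qquad\text{for all }\boldsymbol x.
$$

Here $\mu_2(K)>0$, because $K$ is a probability density. Taking Fourier transforms in the sense of tempered distributions gives

$$
\|\mathbf B\boldsymbol\xi\|^2P(\mathbf B\boldsymbol\xi)\,\varphi(\boldsymbol\xi)=\mathbf 0\qquad\text{for all }\boldsymbol\xi,
$$

where $\varphi$ is the characteristic function of $f$. This function is continuous with $\varphi(\mathbf 0)=1$, and $P$ vanishes only at $\mathbf 0$. Hence $\mathbf B\boldsymbol\xi=\mathbf 0$ for all small $\boldsymbol\xi$, which contradicts $\mathbf B\ne\mathbf 0$. □
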